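\documentclass[12pt,oneside]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{corollary}{{\sc Corollary}}
\newtheorem{lem}{{\sc Lemma}}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title[Links Hidden among Cliques]{Links Hidden among Cliques: The Limits of Estimating Subgraph Generation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a subgraph generation model (SUGM), small subgraphs form independently and only their union is observed. Chandrasekhar and Jackson estimate such models from one sparse network by direct counts. We determine how far any estimator can go in the model of links and $r$-cliques, for fixed $r\geq 3$, $n$ identical nodes, and link density $q$ bounded away from one. If the average degree $d$ is $o(n^{(r-1)/(r+1)})$, the expected number $L$ of truly generated links has a ratio consistent estimator whenever $L\to\infty$. If $d$ exceeds $n^{(r-1)/(r+1)}$ by a suitable power of $\log n$, the optimal error is of order $\sigma=\min\{n^3q^3,\,n^rq^{r(r-1)/2}\}^{1/2}$, and no test can tell $o(\sigma)$ links from none. With triangles, the number of links needed thus jumps from any diverging number to more than $d^{3/2}$ near $d=\sqrt n$.

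The lower bound comes from an information inequality. A sufficiently dense union of random cliques asymptotically obeys the Erd\H{o}s--R\'enyi bound on the sensitivity of tests to added subgraphs of bounded size, even when it contains no independent links. The inequality also yields two SUGMs with no subgraph type in common that are asymptotically indistinguishable when $q\gg n^{-1/8}$.

\textsc{JEL Classification Codes:} C13, C51, D85.

\textsc{Keywords:} Random Networks, Subgraph Generation Models, Consistency, Lower Bounds, Hypergraph Projections
\end{abstract}

\maketitle

\section{Introduction}

\begin{quote}
``Where does a wise man hide a leaf?'' And the other answered: ``In the forest.''

\emph{G. K. Chesterton, 1911.}
\end{quote}

Do the members of a society form relationships in pairs, or only in groups? A survey usually records who is linked to whom, and not the occasion on which a link formed. The subgraph generation models (SUGMs) of \citet{CJ14} are designed for such data. Links, triangles and other subgraphs form independently, and the researcher infers their frequencies from the union. Chandrasekhar and Jackson apply this to compare how readily pairs and triples form across castes.

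Their estimators rest on an asymmetry. Links can combine into a triangle by accident, but triangles never produce an unsupported link, that is, a link lying in no triangle. Under a sparsity condition, counting unsupported links then gives a ratio consistent estimate, provided only that the number of truly generated links grows. Once the network is dense enough that all links are supported, this count is useless. Still, a network with some truly generated links has a different distribution from one with none, and the likelihood involves all the ways of covering the network by triangles. One might hope that a more elaborate estimator would recover the links.

We show that it cannot, unless the links are very numerous. The paper makes three contributions, all for identical nodes and link densities bounded away from one.
\begin{itemize}
\item First, for the model of links and $r$-cliques we find the exact condition for ratio consistent estimation of the link parameter, outside a polylogarithmic window of degrees. Above the window we also find the optimal order of the error (Theorem \ref{main}). With triangles and average degree $d\geq\sqrt n(\log n)^A$, for a constant $A$, any $o(d^{3/2})$ links can be replaced by triangles without detection.

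\item Second, we prove an information inequality for SUGMs in which some clique type supplies a fixed share of the links and small configurations are mostly incidental (Theorem \ref{info}). It has the same constant as the corresponding identity for Erd\H{o}s--R\'enyi graphs, but does not require any independent links in the model.

\item Third, we give two models that share no subgraph type, one with links and 4-cliques and the other with triangles and 5-cliques, which one network of density $q\gg n^{-1/8}$ cannot tell apart (Corollary \ref{disjoint}).
\end{itemize}

\citet{CJ25} prove that SUGMs are identified and develop further consistent estimators. Our results show what identification leaves undecided when there is only one network. The closest lower bounds that we know of compare a union of cliques with an Erd\H{o}s--R\'enyi graph \citep{KLN18,BBN20,BGP23,GLX25}. In particular, the method of \citet{BBN20} shows that $o(n^{3/2})$ triangles added to a dense Erd\H{o}s--R\'enyi graph are undetectable once densities are matched \citep[see][Appendix A]{BGP23}. That is the problem of hiding cliques among links, and the arguments use the independence of the background links. In the reverse problem, treated here, both hypotheses are far from every Erd\H{o}s--R\'enyi graph, and one of them has no independent links at all.

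The degree at which our results change, $n^{(r-1)/(r+1)}$, is the threshold found by \citet{BGPY25} for recovering a positive fraction of the individual cliques. Failure of recovery does not by itself limit the estimation of parameters. The main work of this paper is to pass from the first kind of impossibility to the second. Lemma \ref{locate} is a variant of their impossibility theorem, in the form that we need.

\section{Preliminaries and Examples}

\subsection{Links and triangles}

Suppose that each pair of nodes forms a link with probability $p_L$, and each triple forms a triangle with probability $p_T$. Let $L=\binom n2p_L$, and let $d$ be the expected degree in the union. The relative sparsity condition of \citet{CJ14} requires $p_T=o(n^{-3/2})$ and $p_L^3=o(p_T)$, and so $d=o(\sqrt n)$. Theorem \ref{main} shows that counting unsupported links works whenever $d=o(\sqrt n)$ and $L\to\infty$. It also shows that, up to a power of $\log n$, no estimator has this guarantee on a larger range of degrees.

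For instance, let $p_T=n^{-5/4}$ and $p_L=1/n$. The truly generated links form an Erd\H{o}s--R\'enyi graph with about $n/2$ links. Here $d^{3/2}$ is about $n^{9/8}$. Deleting all of these links, and raising $p_T$ to restore the density, changes the distribution of the network by $O(n^{-1/8})$ in total variation.

\subsection{Our approach}

Two features make this hard to prove. First, the usual comparison with independent links gives nothing at $p_L=0$. Second, the conclusion would be false if the researcher saw how many times each link was generated. Counted with multiplicity, a union of triangles has even degrees, and so a single additional link would be detected.

The argument has three steps, which we outline here and carry out in the appendix. We first average a test over most of the random cliques. The average is very close to a polynomial of low degree in the unobserved counts of the remaining cliques. Next, since the cliques cannot be located, we show that it must be very close to a polynomial of low degree in the link multiplicities. Finally, we show that this polynomial also predicts the response of the test to added links, even though a network with added links may be impossible under the model. The last step uses the fact that multiplicities are unobserved to remove the parity obstruction.

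\section{Definitions}

\subsection{SUGMs}

Fix a finite list of nonempty graphs without isolated nodes, each having at most $h$ links. Let $\cE$ be the set of pairs among $n$ nodes. Let $\cA$ be the set of all copies of the listed graphs on these nodes, each viewed as a subset of $\cE$. Each $\alpha\in\cA$ is \emph{truly generated}, independently, with a probability $p_\alpha\in[0,1)$ that depends only on its type and on $n$. The network $g$ is the union of the truly generated subgraphs.

Call $t_\alpha=-\log(1-p_\alpha)$ the \emph{rate} of $\alpha$. For nonempty $S\subset\cE$ put
\[
\tau(S)=\sum_{\alpha\supset S}t_\alpha .
\]
Write $\mu$ for the common value of $\tau(\{e\})$. The link density is $q=1-e^{-\mu}$ and the expected degree is $d=(n-1)q$. Throughout, $q$ is positive and bounded away from one, so $q$ and $\mu$ have the same order. The letters $c,C$ denote positive constants that do not depend on $n$. If $S$ spans $v$ nodes, counting copies gives
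\begin{equation}\label{tau}
\tau(S)\leq C\mu\, n^{2-v}.
\end{equation}

\subsection{Saturation}

A set $S$ of links can be generated in one piece, at rate $\tau(S)$, or one link at a time. The index
\[
\omega=\min_{|S|\geq2}\frac{\mu^{|S|}}{\tau(S)}
\]
measures how strongly the second way dominates; a zero denominator gives $+\infty$. We call a sequence of SUGMs \emph{saturated} if, for all large $n$,
\begin{itemize}
\item[(i)] $\omega\geq(\log n)^{13h^2}$, and
\item[(ii)] some clique type contributes at least a fixed positive fraction of $\mu$.
\end{itemize}
Links count as cliques on two nodes, but they need not be in the list. We have not tried to optimize the power of $\log n$.

Suppose that all listed graphs are cliques on at most $r$ nodes, where $r\geq3$. Then (ii) is automatic. Put $m_v=\binom v2$ and
\[
X_v=n^vq^{m_v},\qquad \sigma=\min\{X_3,X_r\}^{1/2},\qquad d_*=n^{(r-1)/(r+1)} .
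\]
Since $\log X_v$ is concave in $v$, we have $\sigma^2=\min_{3\leq v\leq r}X_v$. By \eqref{tau},
\begin{equation}\label{omega}
\omega\ \geq\ \frac{c\,\sigma^2}{n^2q}\ =\ c\min_{3\leq v\leq r}\bigl(nq^{(v+1)/2}\bigr)^{v-2}.
\end{equation}
For $d\geq d_*$ the right side is at least $c(d/d_*)^{(r+1)/2}$. Such a sequence is therefore saturated whenever $d\geq d_*(\log n)^A$, where $A=13m_r^2$.

\section{Estimation of Links and Cliques}

Consider the SUGM whose types are links and $r$-cliques. As before, $L=\binom n2p_L$ is the expected number of truly generated links.

\begin{theorem}[The Limits of Consistent Estimation]\label{main}
Fix $r\geq3$, and consider a sequence of SUGMs of links and $r$-cliques with $q$ bounded away from one.
\begin{itemize}
\item[(a)] If $d=o(d_*)$ and $L\to\infty$, then the number $U$ of links of $g$ lying in no $r$-clique of $g$ satisfies $U/L\to1$ in probability.
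\item[(b)] If $d\geq d_*(\log n)^A$, then an estimator $\widehat L$ computed from the numbers of links, triangles and $r$-cliques in $g$ satisfies $\widehat L-L=O_p(\sigma)$.
\item[(c)] If $d\geq d_*(\log n)^A$, and $g'$ is drawn from another such model with the same $q$ and with $L'$ expected links, then for large $n$ the total variation distance between the two laws satisfies
\[
\TV(g,g')\leq C\,\frac{|L-L'|}{\sigma}.
\]
\end{itemize}
\end{theorem}

Parts (b) and (c) show that $\sigma$ is the optimal order of error when $d\geq d_*(\log n)^A$. They also show that in this range ratio consistency is attainable exactly when $L/\sigma\to\infty$. Indeed, suppose that $0<L=O(\sigma)$. Take $L'=(1-\varepsilon)L$ for a small fixed $\varepsilon$, and adjust the clique rate to keep $q$ fixed. Then $\TV(g,g')\leq1/2$, whereas an estimator that was ratio consistent along both sequences would force $\TV(g,g')\to1$. If $L=o(\sigma)$ we may take $L'=0$, and then no test can detect that there are any links at all.

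For triangles, $\sigma$ has order $d^{3/2}$. The requirement on $L$ thus rises from $L\to\infty$ to roughly $L\gg n^{3/4}$ as $d$ passes $\sqrt n$. For $r\geq4$ there is a second transition, at $d=n^{r/(r+2)}$. Below it, $\sigma^2=X_r$ and the optimal order is attained by counting $r$-cliques. Above it, $\sigma^2=X_3$ and the optimal order is attained by counting triangles, although the model generates no triangles directly.

\section{An Information Inequality}

Part (c) is a case of a more general result. For a function $F$ of the network and $S\subset\cE$, let
\[
\nabla_SF(g)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}F(g\cup S').
\]
Thus $\nabla_{\{e\}}F$ is the effect of adding the link $e$, and larger sets $S$ measure interactions among added links.

\begin{theorem}[Sensitivity of Tests in Saturated SUGMs]\label{info}
For a saturated sequence of SUGMs, uniformly over functions $F$ with $|F|\leq1$,
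\[
\sum_{1\leq|S|\leq h}\Bigl(\frac q{1-q}\Bigr)^{|S|}\bigl(\E\,\nabla_SF(g)\bigr)^2\ \leq\ \Var\,F(g)+o(1).
\]
\end{theorem}

For an Erd\H{o}s--R\'enyi graph, the sum over all nonempty $S$ equals $\Var\,F(g)$, by Parseval's identity. The theorem says that a saturated model conceals small perturbations as well as independent links of the same density would. A density condition is needed. In a union of triangles with $\log n\leq d=o(\sqrt n)$, a given added link is unsupported with high probability, and the indicator that some link is unsupported violates the inequality.

\begin{corollary}\label{tv}
Consider two saturated sequences of SUGMs on the same list, with the same $q$ and with functions $\tau$ and $\tau'$. Then their networks satisfy
\[
\TV(g,g')\leq\Bigl(\frac12+o(1)\Bigr)\Delta,\qquad
\Delta^2=\sum_{|S|\geq2}\bigl(\tau(S)-\tau'(S)\bigr)^2\Bigl(\frac{1-q}q\Bigr)^{|S|}.
\]
\end{corollary}

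The quantity $\Delta$ is an explicit function of the parameters. We can therefore make very different models indistinguishable by matching $\tau$ on small sets.

\begin{corollary}\label{disjoint}
Let $g$ come from the model in which links and 4-cliques contribute $1/4$ and $3/4$ of $\mu$. Let $g'$ come from the model with the same $\mu$ in which triangles and 5-cliques contribute $3/4$ and $1/4$. If $q$ is bounded away from one and $nq^8\to\infty$, then $\TV(g,g')\to0$.
\end{corollary}

\section{Conclusion}

In sparse SUGMs, a truly generated link can usually be recognized from its surroundings. Once cliques are mostly incidental this is no longer so, and in the model of links and $r$-cliques no method improves on the order of accuracy of three subgraph counts. A researcher who finds no evidence of bilateral relationships in such a network can conclude only that their number is at most of order $\sigma$.

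We leave open the window between $d_*$ and $d_*(\log n)^A$, and the best constants in Theorem \ref{main}. We also have not treated node characteristics, or models in which no clique type supplies a fixed share of the links.

\appendix

\section{Proofs}

All statements are for large $n$.

\subsection{Poisson representation}

Let $N_\alpha$ be independent Poisson variables with means $t_\alpha$. Identify sets of pairs with their indicator vectors, and put $M=\sum_\alpha N_\alpha\alpha\in\Z^{\cE}$. The support of $M$ has the law of $g$, so functions of $g$ are also functions of $M$.

For $z\in\Z^\cE$ let $a_z\Phi(x)=\Phi(x+z)$. Put $\nabla_e=a_e-1$ and $\nabla_S=\prod_{e\in S}\nabla_e$, and let
\[
\partial_\alpha=a_\alpha-1=\sum_{\emptyset\neq S\subset\alpha}\nabla_S .
\]
A function $\Phi$ of polynomial growth has two families of symmetric coefficient tensors,
\[
\Phi^{(k)}(e_1,\dots,e_k)=\E\,\nabla_{e_1}\cdots\nabla_{e_k}\Phi(M),\qquad
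\Phi^{[k]}(\alpha_1,\dots,\alpha_k)=\E\,\partial_{\alpha_1}\cdots\partial_{\alpha_k}\Phi(M).
\]
Repeated arguments are allowed. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_t$ for the norm on $\R^{\cA^k}$ with weights $t_{\alpha_1}\cdots t_{\alpha_k}$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The Poisson Fock space identity \citep[Theorem 1.1]{LP11} states that
\begin{equation}\label{fock}
\|\Phi(M)\|_2^2=\sum_{k\geq0}\frac{\|\Phi^{[k]}\|_t^2}{k!}.
\end{equation}
It implies the Poincar\'e inequality $\Var\,\Phi(M)\leq\sum_\alpha t_\alpha\E(\partial_\alpha\Phi(M))^2$. We also use the elementary identities
\begin{equation}\label{mecke}
\E[N_\alpha\Phi(M)]=t_\alpha\E\,\Phi(M+\alpha),\qquad \frac{d}{dt_\alpha}\E\,\Phi(M)=\E\,\partial_\alpha\Phi(M).
\end{equation}

For $1\leq j\leq h$ define $B_j:\R^{\cE^j}\to\R^\cA$ by $B_jw(\alpha)=\frac1{j!}\sum w(e_1,\dots,e_j)$, the sum being over $j$-tuples of distinct links of $\alpha$. Expanding each $\partial_\alpha$ gives
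\begin{equation}\label{expand}
\Phi^{[k]}=\sum_{1\leq j_1,\dots,j_k\leq h}(B_{j_1}\otimes\cdots\otimes B_{j_k})\,\Phi^{(j_1+\cdots+j_k)} .
\end{equation}

\begin{lem}\label{basic}
\emph{(a)} We have $(1-C/n)\mu\|w\|^2\leq\|B_1w\|_t^2\leq h\mu\|w\|^2$. For $j\geq2$, $\|B_jw\|_t^2\leq C\mu^j\omega^{-1}\|w\|^2$.

\emph{(b)} $\Prob(S\subset g)\leq\sum\prod_{B}\tau(B)$, where the sum is over partitions of $S$ into blocks $B$. If $\omega\geq1$ and $|S|$ is bounded, then $q^{|S|}\leq\Prob(S\subset g)\leq q^{|S|}(1+C/\omega)$.
\end{lem}

\begin{proof}
(a) The upper bounds follow from the Cauchy--Schwarz inequality. The form $\|B_1w\|_t^2$ has matrix entries $\tau(\{e,f\})$. These equal $\mu$ on the diagonal, some $\kappa_1\leq C\mu/n$ for adjacent pairs, and some $\kappa_0\leq C\mu/n^2$ for disjoint pairs. Let $T$ be the node--pair incidence matrix and $J$ the matrix of ones. The matrix of the form is
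\[
(\mu-2\kappa_1+\kappa_0)I+(\kappa_1-\kappa_0)T^\top T+\kappa_0J .
\]
Since $0\preceq T^\top T\preceq2nI$, its eigenvalues are at least $\mu-2\kappa_1-2n\kappa_0$.

(b) If $S\subset g$, assign each link of $S$ to a generated subgraph containing it. This partitions $S$ into blocks lying in distinct generated subgraphs, and a union bound gives the first claim. The lower bound $q^{|S|}$ is Harris's inequality. The event that $S\subset g$ and some generated subgraph contains two links of $S$ is covered by the partitions with a block of size at least two, so it has probability at most $C\mu^{|S|}/\omega$. Otherwise each link of $S$ lies in a generated subgraph that meets $S$ only in that link. These $|S|$ events are independent, and each has probability at most $q$.
\end{proof}

\subsection{The cliques cannot be located}\label{s:locate}

Put
\[
D=\lceil(\log n)^2\rceil,\qquad \Lambda=6D^2 .
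\]
In Sections \ref{s:locate}--\ref{s:links} we work in a model with a single type, the $r$-clique, where $r\geq3$. Write $t$ for its rate and $m=m_r$. Write $\nu$ and $\omega_0$ for its values of $\mu$ and $\omega$, and assume that
\begin{equation}\label{base}
\nu\leq1,\qquad\omega_0\geq D^{m+3}.
\end{equation}
Taking $S$ to be a triangle in the definition of $\omega_0$ gives $n\nu^2\geq\omega_0$. In particular $\nu\geq n^{-1/2}$ and $t\geq n^{-r}$.

For $y\in\R^\cA$ let $I(y)=\sum_\alpha y(\alpha)(N_\alpha-t)$, which has variance $\|y\|_t^2$. Let $W$ be the range of $B_1$, and let $\Pi$ be the orthogonal projection onto $W$. If $y=B_1w$, then $I(y)=\sum_ew(e)(M_e-\nu)$ is a function of $M$. The next lemma says that $M$ carries little information about any linear statistic orthogonal to these. Its first step refines the entropy comparison in \citet[Section 2.4]{BGPY25}.

\begin{lem}\label{locate}
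If $y\perp W$, then $\|\E[I(y)\mid M]\|_2^2\leq\frac12\|y\|_t^2$.
\end{lem}

\begin{proof}
\emph{One clique.} The entropy of a Poisson variable with mean $\nu\leq1$ is at most $\nu(\log(1/\nu)+2)$. Since the $N_\alpha$ are independent, the sum over $\alpha$ of the mutual information between $N_\alpha$ and $M$ is at most the entropy of $M$. Also $\binom n2\nu=\binom nr mt$. By symmetry, each of these mutual informations is therefore at most $mt(\log(1/\nu)+2)$.

Let $\pi_\alpha=\Prob(N_\alpha=1\mid M)$, and let $\E_1$ and $\Prob_1$ denote conditioning on $N_\alpha=1$. The mutual information is an average of nonnegative relative entropies, one for each value of $N_\alpha$. So it is at least $te^{-t}\E_1\log(\pi_\alpha/(te^{-t}))$. Put $Y_\alpha=\pi_\alpha\nu^m/t$. Using $t\leq\nu\leq1$, we obtain $\E_1\log Y_\alpha\leq C$. Moreover, by Lemma \ref{basic}(b),
\[
\E_1[1/Y_\alpha]=e^t\nu^{-m}\Prob(\pi_\alpha>0)\leq e^t\nu^{-m}\Prob(\alpha\subset g)\leq C .
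\]
Since $\max\{\log Y,0\}\leq\log Y+1/Y$, Markov's inequality gives
\begin{equation}\label{post}
\Prob_1(Y_\alpha>\sqrt{\omega_0})\leq C/\log\omega_0=o(1).
\end{equation}

\emph{The cliques through a set of nodes.} Fix a set $V$ of $j$ nodes, where $3\leq j\leq r$. Let $Z_V$ be the sum of $N_\alpha$ over the cliques containing $V$. It is Poisson with mean $\lambda=t\binom{n-j}{r-j}=o(1)$. We claim that
\begin{equation}\label{ZV}
\|\E[Z_V\mid M]\|_2^2=o(\lambda).
\end{equation}
Write $Z_V=Z'+Z''$, where $Z'$ counts the cliques $\alpha$ containing $V$ with $N_\alpha=1$ and $Y_\alpha\leq\sqrt{\omega_0}$. By \eqref{post}, $\E Z''=o(\lambda)$. Hence $\E(Z'')^2\leq\E Z''+\E Z_V(Z_V-1)=o(\lambda)$.

Let $G(M)$ be the number of $r$-cliques in the support of $M$ that contain $V$. Then $\E[Z'\mid M]\leq\sqrt{\omega_0}\,t\nu^{-m}G(M)$. By \eqref{mecke} and symmetry, for any fixed clique $\alpha$ containing $V$,
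\[
\|\E[Z'\mid M]\|_2^2=\E\bigl[Z'\,\E[Z'\mid M]\bigr]\leq\sqrt{\omega_0}\,t\nu^{-m}\lambda\,\E\,G(M+\alpha).
\]
There are $O(n^{r-v})$ cliques that contain $V$ and share exactly $v$ nodes with $\alpha$. Each is present in $M+\alpha$ with probability $O(\nu^{m-m_v})$. As $v\geq3$, the definition of $\omega_0$ gives $tn^{r-v}\leq C\nu^{m_v}/\omega_0$. The last display is thus at most $C\lambda/\sqrt{\omega_0}$, which proves \eqref{ZV}.

\emph{Symmetry.} We use the standard decomposition of functions on $r$-sets \citep[e.g.,][]{F16}. For $n\geq2r$, $\R^\cA$ is an orthogonal sum $\mathcal V_0\oplus\cdots\oplus\mathcal V_r$ of pairwise nonisomorphic irreducible representations of the symmetric group. Here $W=\mathcal V_0\oplus\mathcal V_1\oplus\mathcal V_2$, and $\mathcal V_j$ contains
\[
y_j(\alpha)=\prod_{i=1}^j\bigl(\mathbf 1\{u_i\in\alpha\}-\mathbf 1\{u_i'\in\alpha\}\bigr)
\]
for any $2j$ distinct nodes $u_i,u_i'$. The quadratic form $\|\E[I(y)\mid M]\|_2^2$ is invariant under permutations of nodes. By Schur's lemma it equals $\sum_j\rho_j\|y^j\|_t^2$ for some scalars $\rho_j$, where $y^j$ is the component of $y$ in $\mathcal V_j$.

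Now $I(y_j)$ is a signed sum of $2^j$ variables $Z_V$ with $|V|=j$, while $\|y_j\|_t^2=2^jt\binom{n-2j}{r-j}\sim2^j\lambda$. By \eqref{ZV}, $\rho_j=o(1)$ for all $j\geq3$.
\end{proof}

\subsection{Averaged tests are polynomials in the links}

Call a quantity \emph{negligible} if it is $O(n^{-C})$ for every $C$, uniformly in the test function and in all choices of pairs and cliques. Write $\Phi\approx\Phi'$ if $\|\Phi(M)-\Phi'(M)\|_2$ is negligible. A \emph{bounded} sum has a number of terms that does not grow with $n$. Let $\cP$ be the space of polynomials of degree at most $D$ in the variables $(x_e)_{e\in\cE}$.

Let $\widetilde F:\Z^\cE\to[-1,1]$ be arbitrary. Let $M'$ be an independent multigraph of $r$-cliques with rate $(\Lambda-1)t$, and put
\[
\Psi(x)=\E\,\widetilde F(x+M').
\]
Averaging over independent summands damps the high-order terms of an orthogonal expansion, as in the variance-drop arguments of \citet{MB07}. We combine this with Lemma \ref{locate}.

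\begin{lem}\label{poly}
There is $Q\in\cP$ such that $a_b\Psi\approx a_bQ$ for every bounded sum $b$ of $r$-cliques, including $b=0$.
\end{lem}

\begin{proof}
Let $\Phi$ be any function of polynomial growth. Put $y=(I-\Pi)\Phi^{[1]}$ and $\Phi_0=\Phi(M)-\E\,\Phi(M)-I(\Pi\Phi^{[1]})$, which is a function of $M$. By \eqref{mecke} and Lemma \ref{locate},
\[
\|y\|_t^2=\E[\Phi_0I(y)]=\E\bigl[\Phi_0\,\E[I(y)\mid M]\bigr]\leq2^{-1/2}\|\Phi_0\|_2\|y\|_t .
\]
By \eqref{fock}, $\|\Phi_0\|_2^2=\|y\|_t^2+\sum_{i\geq2}\|\Phi^{[i]}\|_t^2/i!$. Therefore
\[
\|(I-\Pi)\Phi^{[1]}\|_t^2\leq\sum_{i\geq2}\frac{\|\Phi^{[i]}\|_t^2}{i!}.
\]
Apply this to $\partial_{\alpha_2}\cdots\partial_{\alpha_k}\Phi$, multiply by $t^{k-1}$, and sum over $\alpha_2,\dots,\alpha_k$. This bounds the effect of applying $I-\Pi$ to one argument of $\Phi^{[k]}$. The projection $I-\Pi^{\otimes k}$ is at most the sum of the $k$ projections of this kind. Hence, for $k\geq1$,
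\begin{equation}\label{descent}
\frac{\|(I-\Pi^{\otimes k})\Phi^{[k]}\|_t^2}{k!}\leq\sum_{l>k}\binom l{k-1}\frac{\|\Phi^{[l]}\|_t^2}{l!}.
\end{equation}

We now choose $Q$. The map $Q\mapsto(Q^{(k)})_{k\leq D}$ is triangular with respect to degree, and is a bijection from $\cP$ to lists of symmetric tensors. By \eqref{expand}, $Q^{[k]}$ is $B_1^{\otimes k}Q^{(k)}$ plus terms involving only $Q^{(l)}$ with $l>k$. Also $B_1$ is a bijection onto $W$, by Lemma \ref{basic}(a). So we can choose $Q^{(D)},Q^{(D-1)},\dots,Q^{(0)}$ in turn such that $\Phi=\Psi-Q$ satisfies
\[
\Pi^{\otimes k}\Phi^{[k]}=0\qquad(0\leq k\leq D).
\]

Let $c_k=\|\Phi^{[k]}\|_t^2/k!$, so that $c_0=0$. We claim that
\begin{equation}\label{decay}
c_k\leq3^{-D}(2D^2)^{-k}\qquad\text{for all }k.
\end{equation}
If $k>D$, then $\Phi^{[k]}=\Psi^{[k]}$. This is the coefficient tensor of $\widetilde F$ in the model with rate $\Lambda t$. Applying \eqref{fock} in that model gives $c_k\leq\Lambda^{-k}$, which implies \eqref{decay}. If $1\leq k\leq D$ and $l>k$, then $\binom l{k-1}\leq k^{l-k+1}\leq D^{2(l-k)}$. By \eqref{descent} and downward induction,
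\[
c_k\leq\sum_{l>k}D^{2(l-k)}3^{-D}(2D^2)^{-l}=3^{-D}(2D^2)^{-k}.
\]

Finally, \eqref{fock} gives $\|\partial_{\alpha_1}\cdots\partial_{\alpha_j}\Phi(M)\|_2^2\leq t^{-j}\sum_{l\geq j} l^jc_l$. For bounded $j$ this is negligible, by \eqref{decay}. Expanding $a_b$ as a product of factors $1+\partial_\alpha$ completes the proof.
\end{proof}

We next bound difference operators on $\cP$. For $w\in\R^{\cE^j}$ let $\nabla(w)=\sum w(e_1,\dots,e_j)\nabla_{e_1}\cdots\nabla_{e_j}$.

\begin{lem}\label{norm}
The map $Q\mapsto\|Q(M)\|_2$ is a norm on $\cP$. For $Q\in\cP$ and $j\geq1$,
\[
\frac{(\nu/2)^j}{j!}\|Q^{(j)}\|^2\leq2\|Q(M)\|_2^2,\qquad
\|\nabla(w)\|_{\rm op}\leq2\Bigl(\frac{2D}\nu\Bigr)^{j/2}\|w\| .
\]
In particular $\|a_e\|_{\rm op}\leq n$ for every pair $e$.
\end{lem}

\begin{proof}
Give $\R^\cE$ the Hilbert norm $\|w\|_*=\|B_1w\|_t$, and give its tensor powers the induced norms. By Lemma \ref{basic}(a), $\|w\|_*^2\geq(\nu/2)^j\|w\|^2$ on $\R^{\cE^j}$. With these norms, $B_1$ is an isometry and each $B_j$ with $j\geq2$ has norm at most $C\omega_0^{-1/2}$.

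Let $u_k=\|Q^{(k)}\|_*/\sqrt{k!}$ and $|Q|^2=\sum_{k\leq D}u_k^2$. In \eqref{expand}, only terms with $l=j_1+\cdots+j_k\leq D$ are nonzero, and for these $l!/k!\leq\prod_iD^{j_i-1}$. Separating the term $j_1=\cdots=j_k=1$, we get
\[
\left|\frac{\|Q^{[k]}\|_t}{\sqrt{k!}}-u_k\right|\leq\Bigl[\bigl(1+CD^{(m-1)/2}\omega_0^{-1/2}\bigr)^k-1\Bigr]|Q|\leq CD^{(m+1)/2}\omega_0^{-1/2}|Q| .
\]
By \eqref{base} the last expression is at most $C|Q|/D$. Summing squares over $k\leq D$ and using \eqref{fock} gives $\|Q(M)\|_2=(1+o(1))|Q|$, uniformly on $\cP$. This proves the first two assertions.

The tensor $(\nabla(w)Q)^{(k)}$ is the contraction of $Q^{(k+j)}$ with $w$. So its $*$-norm is at most $(2/\nu)^{j/2}\|w\|\,\|Q^{(k+j)}\|_*$. Since $(k+j)!/k!\leq D^j$ for $k+j\leq D$, we obtain $|\nabla(w)Q|\leq(2D/\nu)^{j/2}\|w\|\,|Q|$. The last assertion follows from $\nu\geq n^{-1/2}$.
\end{proof}

Thus a relation $Q_1\approx Q_2$ between elements of $\cP$ is preserved by any bounded number of shifts $a_e$.

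\subsection{Adding links}\label{s:links}

Keep $\Psi$ and $Q$ as in Lemma \ref{poly}. Call $z\in\Z^\cE$ \emph{balanced} if $z=b-b'$, where $b$ and $b'$ are bounded sums of $r$-cliques.

\begin{lem}\label{lattice}
If $z\geq0$ is balanced, then $a_z\Psi\approx a_zQ$.
\end{lem}

\begin{proof}
Apply Lemma \ref{poly} to the function $\widetilde F(\cdot-b')$, whose average is $a_{-b'}\Psi$. This gives $Q'\in\cP$ with $\Psi\approx a_{b'}Q'$ and $a_z\Psi\approx a_bQ'$. The first relation gives $Q\approx a_{b'}Q'$. Since $0\leq z\leq b$, we may apply $a_z$ to both polynomials. Hence $a_zQ\approx a_bQ'\approx a_z\Psi$.
\end{proof}

We need two kinds of balanced vectors, both familiar from the theory of integral designs \citep{GJ73}. First, every alternating 4-cycle $uv-vw+wx-xu$ is balanced. To see this, adjoin the same $r-2$ further nodes to each of the four pairs and take the alternating sum of the four cliques. An alternating 6-cycle is a sum of two alternating 4-cycles, so it too is balanced. Second, there is an integer $R\geq2$, depending only on $r$, such that $Re$ is balanced for every pair $e$. Indeed, on a large fixed set of nodes $B_1$ is injective, so the cliques span the space of pairs over the rationals.

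Call a graph $\Gamma$ \emph{$\gamma$-uniform} if every degree lies in $[n\gamma/2,2n\gamma]$ and every two nodes have between $n\gamma^2/2$ and $2n\gamma^2$ common neighbors.

\begin{lem}\label{links}
Let $\Gamma$ be $\gamma$-uniform with $\gamma\geq c\nu$, and suppose that $\widetilde F$ does not depend on the coordinates $x_f$ with $f\in\Gamma$. Then $a_z\Psi\approx a_zQ$ for every bounded sum $z$ of pairs. Consequently $\|\Psi^{(j)}\|^2\leq C_j\nu^{-j}$ for each fixed $j$.
\end{lem}

\begin{proof}
If $z\geq0$ is balanced and supported on $\Gamma$, then $a_z\Psi=\Psi$, so Lemma \ref{lattice} gives $a_zQ\approx Q$. In particular,
\begin{equation}\label{torsion}
a_f^RQ\approx Q\qquad(f\in\Gamma).
\end{equation}
We first strengthen this to $a_fQ\approx Q$.

Fix $f\in\Gamma$, and let $f=f_1,f_2,\dots,f_6$ be the consecutive links of a 6-cycle in $\Gamma$. The vector $f_1+f_3+f_5+(R-1)(f_2+f_4+f_6)$ is nonnegative and balanced, so its shift fixes $Q$ up to a negligible error. Apply $a_{f_2}a_{f_4}a_{f_6}$ and use \eqref{torsion} to obtain
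\[
a_fa_{f_3}a_{f_5}Q\approx a_{f_2}a_{f_4}a_{f_6}Q .
\]
Averaging over a uniformly chosen 6-cycle through $f$ gives
\begin{equation}\label{theta}
a_f\theta_1Q\approx\theta_2Q,\qquad\theta_1=\E[a_{f_3}a_{f_5}],\quad\theta_2=\E[a_{f_2}a_{f_4}a_{f_6}].
\end{equation}

We claim that $\|\theta_i-1\|_{\rm op}=o(1)$. Each $\theta_i-1$ is a sum of operators $\nabla(w_J)$. Here $J$ is a nonempty subset of $\{3,5\}$ or of $\{2,4,6\}$, and $w_J$ is the probability mass function of $(f_j)_{j\in J}$. The cycles correspond to paths of length five between the ends of $f$, and by uniformity there are at least $cn^4\gamma^5$ of these.

Specifying the links indexed by $J$, with their orientations, fixes $s\geq|J|$ of the four interior nodes. These cut the path into $s+1$ segments; say that $k$ of them have length one. A segment of length $l\geq2$ can be completed in $O(n^{l-1}\gamma^l)$ ways. So every value of $w_J$ is $O(n^{-s}\gamma^{-k})$. If $s\leq3$, then $k\leq s$. If $s=4$, then $n^{-4}\gamma^{-5}\leq(n\gamma)^{-3}$, because $n\gamma^2\geq1$. In both cases $\|w_J\|^2\leq\max w_J\leq C(n\gamma)^{-|J|}$. Lemma \ref{norm} now gives
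\[
\|\nabla(w_J)\|_{\rm op}\leq C\Bigl(\frac D{n\gamma\nu}\Bigr)^{|J|/2}=o(1),
\]
since $n\gamma\nu\geq c\,\omega_0$. This proves the claim.

All these operators commute. Put $\theta=\theta_1^{-1}\theta_2$, so that $\|\theta-1\|_{\rm op}=o(1)$. By \eqref{theta}, $a_fQ\approx\theta Q$. Iterating and using \eqref{torsion}, $\theta^RQ\approx a_f^RQ\approx Q$. Now
\[
\theta^R-1=(1+\theta+\cdots+\theta^{R-1})(\theta-1),
\]
and the first factor is within $o(1)$ of $R$ times the identity, so it has a bounded inverse. Hence $\theta Q\approx Q$, and so $a_fQ\approx Q$ for all $f\in\Gamma$.

Let $e=uv$ be any pair. By uniformity, $\Gamma$ contains a path $v,w,x,u$ on four distinct nodes. The vector $z_e=(R-1)vw+wx+(R-1)xu$ is nonnegative and supported on $\Gamma$, and $e+z_e$ is balanced. Given a bounded sum $z$ of pairs, let $z'$ be the sum of the corresponding $z_e$. Then
\[
a_z\Psi=a_{z+z'}\Psi\approx a_za_{z'}Q\approx a_zQ,
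\]
by Lemma \ref{lattice} and the preceding paragraph.

It follows that each entry of $\Psi^{(j)}-Q^{(j)}$ is negligible, and there are at most $n^{2j}$ entries. Since $\|Q(M)\|_2\leq1+o(1)$, the final assertion follows from Lemma \ref{norm}.
\end{proof}

\subsection{The information inequality}

\begin{proof}[{\bf Proof of Theorem \ref{info}}]
We return to the full saturated model. We first prove that, for every fixed $j$,
\begin{equation}\label{crude}
\|F^{(j)}\|^2\leq C_j(\Lambda/\mu)^j .
\end{equation}
Take a clique type that contributes at least $c\mu$. If it is the link type, keep only tuples of links in \eqref{fock}. This gives $(c\mu)^j\|F^{(j)}\|^2/j!\leq1$, and so \eqref{crude}.

Otherwise it is an $r$-clique with $r\geq3$. Write its rate as $2\Lambda t$, and split its Poisson process into independent parts with rates $t$, $(\Lambda-1)t$ and $\Lambda t$. The first part is our clique model. It has $c\mu/\Lambda\leq\nu\leq1$ and $\omega_0\geq c\,\omega\Lambda^{1-m}$, so saturation implies \eqref{base}. The second part is $M'$. Let $g_0$ be the union of the third part and all subgraphs of other types.

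Let each clique in the third part mark one of its $m$ links uniformly at random. By Poisson splitting, the marked links form an Erd\H{o}s--R\'enyi graph $\Gamma\subset g_0$, with density $\gamma\geq c\mu\geq c\nu$. Since $n\gamma^2\geq cD^{m+3}$, Chernoff's bound shows that $\Gamma$ is $\gamma$-uniform except with negligible probability.

Condition on $(g_0,\Gamma)$, and put $\widetilde F(x)=F(g_0\cup\{e:x_e>0\})$. When $\Gamma$ is $\gamma$-uniform, Lemma \ref{links} gives $\|\Psi^{(j)}\|^2\leq C_j\nu^{-j}$. In all cases the entries of $\Psi^{(j)}$ are at most $2^j$ in absolute value. As $F^{(j)}$ is the expectation of $\Psi^{(j)}$ over $(g_0,\Gamma)$, Jensen's inequality gives \eqref{crude}.

We now remove the factor $\Lambda$. Fix $k$, and suppose that $\omega/\Lambda^{hk}\to\infty$. For $j\leq k$, consider the expansion \eqref{expand} of $F^{[j]}$ in the full model. Every term other than $B_1^{\otimes j}F^{(j)}$ contains some $B_i$ with $i\geq2$. By Lemma \ref{basic}(a) and \eqref{crude}, its norm is $O(\omega^{-1/2}\Lambda^{hk/2})=o(1)$. The lower bound on $B_1$ then gives $\mu^{j/2}\|F^{(j)}\|\leq(1+o(1))\|F^{[j]}\|_t+o(1)$. By \eqref{fock},
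\begin{equation}\label{sharp}
\sum_{j=1}^k\frac{\mu^j}{j!}\|F^{(j)}\|^2\leq\Var\,F(g)+o(1).
\end{equation}

Since $F$ depends only on the support of $M$, we have $\nabla_e^2F=-\nabla_eF$ on nonnegative vectors. Thus $F^{(j)}(e_1,\dots,e_j)=\pm\E\,\nabla_SF(g)$ for $S=\{e_1,\dots,e_j\}$. The coefficient of $(\E\,\nabla_SF)^2$ in \eqref{sharp} is therefore the power series of
\[
(e^\mu-1)^{|S|}=\Bigl(\frac q{1-q}\Bigr)^{|S|}
\]
truncated at degree $k$ in $\mu$.

It suffices to prove the theorem along subsequences on which $\mu$ converges. If $\mu\to0$, take $k=h$, which saturation permits. For $|S|\leq h$ the truncated and full series then have ratio tending to one. If $\mu$ has a positive limit, then $\omega\geq cn$ by \eqref{tau}. So \eqref{sharp} holds for every fixed $k$, and we let $k\to\infty$ after $n\to\infty$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{tv}}]
Interpolate the rates linearly, with parameter $s\in[0,1]$. Along this path $\mu$ is constant, and $\omega$ is at least the smaller of its two endpoint values. Some clique type retains at least half of the share that it has at an endpoint. Hence every choice of $s=s_n$ gives a saturated sequence, and Theorem \ref{info} holds uniformly in $s$. Let $F$ be the indicator of an event. By \eqref{mecke},
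\[
\frac d{ds}\E_sF=\sum_{2\leq|S|\leq h}\bigl(\tau'(S)-\tau(S)\bigr)\E_s\nabla_SF .
\]
By the Cauchy--Schwarz inequality, this is at most $\Delta(1/4+o(1))^{1/2}$ in absolute value. Integrate over $s$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{disjoint}}]
Both sequences are saturated, by \eqref{omega} with $r=5$. Suppose that $k$-cliques contribute $\mu_k$ to $\mu$. If $S$ spans $v\geq2$ nodes, then
\[
\tau(S)=\sum_k\mu_k\binom{k-2}{v-2}\Big/\binom{n-2}{v-2}.
\]
For $v=2,3,4$, the sum $\sum_k\mu_k\binom{k-2}{v-2}$ equals $\mu$, $3\mu/2$ and $3\mu/4$ in both models. So only sets spanning five nodes contribute to $\Delta$. Hence $\Delta^2\leq Cn^5(\mu/n^3)^2q^{-10}\leq C/(nq^8)\to0$.
\end{proof}

\subsection{Links and cliques}

\begin{proof}[{\bf Proof of Theorem \ref{main}}]
\emph{Part (c).} Both sequences are saturated. Since they have the same $\mu$, the contributions of their cliques to $\mu$ differ by the difference of their link rates, which is $O(|L-L'|/n^2)$. So $|\tau(S)-\tau'(S)|\leq C|L-L'|n^{-v}$ when $S$ spans $v$ nodes and $3\leq v\leq r$. There are $O(n^v)$ such sets, each with at most $m_v$ links. Thus
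\[
\Delta^2\leq C|L-L'|^2\sum_{v=3}^r\frac1{X_v}\leq C\frac{|L-L'|^2}{\sigma^2},
\]
and Corollary \ref{tv} applies.

\emph{Part (a).} Every link counted by $U$ is truly generated as a link, and the number of truly generated links is $L(1+o_p(1))$. Consider the event that some $r$-clique $K\ni e$ has $K\setminus e\subset g$. It is independent of whether $e$ is generated as a link. By Markov's inequality, it suffices to show that its probability tends to zero.

Fix $\varepsilon>0$ and let $\bar\mu=\varepsilon n^{-2/(r+1)}$, so that eventually $\mu\leq\bar\mu$. We claim that $\tau(B)\leq\bar\mu^{|B|}$ for every nonempty $B\subset K\setminus e$ and large $n$. This is clear for $|B|=1$. If $B$ spans $v$ nodes with $3\leq v<r$, then \eqref{tau} gives
\[
\tau(B)/\bar\mu^{|B|}\leq C\bigl(n\bar\mu^{(v+1)/2}\bigr)^{2-v}\to0 .
\]
If $B$ spans $r$ nodes, then $|B|\leq m_r-1$, and the ratio is at most $C\bar\mu\,\varepsilon^{1-m_r}\to0$. By Lemma \ref{basic}(b), the event has probability at most $Cn^{r-2}\bar\mu^{m_r-1}=C\varepsilon^{m_r-1}$, with $C$ independent of $\varepsilon$. Since $\varepsilon$ is arbitrary, this proves (a).

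\emph{Part (b).} The estimator uses a clique count corrected for the observed density, in the spirit of \citet{J94}. Let $\widehat q=|g|/\binom n2$ and $\widehat\mu=-\log(1-\widehat q)$. The Poincar\'e inequality gives $\Var|g|\leq Cn^2q$, so $\widehat q-q$ and $\widehat\mu-\mu$ are $O_p(\sqrt q/n)$.

Choose $v\in\{3,r\}$ to minimize $n^v\widehat q^{\,m_v}$. With probability tending to one, this choice has $X_v\leq2\sigma^2$. So it suffices to treat a deterministic $v$ with that property.

Describe the model by $\mu$ and the share $s\in[0,1]$ of $\mu$ that is due to cliques. For a fixed $v$-clique $K$, put
\[
\psi(\mu,s)=\Prob(K\subset g)-q^{m_v},
\]
which is an explicit function by inclusion--exclusion. Let $T_v$ be the number of $v$-cliques in $g$. Define
\[
\widehat s\in\mathop{\rm argmin}_{s'\in[0,1]}\Bigl|T_v\big/\tbinom nv-\widehat q^{\,m_v}-\psi(\widehat\mu,s')\Bigr|,\qquad
\widehat L=\tbinom n2\bigl(1-e^{-(1-\widehat s)\widehat\mu}\bigr).
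\]
Put $\eta=n^2q/\sigma^2$. By \eqref{omega} and the hypothesis on $d$, we have $\eta\to0$ and $\omega\geq c/\eta$. The bound on $\omega$ holds for every share, and also when $\mu$ is changed by a factor $1+o(1)$.

We first bound the variance of $\Phi=T_v-\lambda|g|$, where $\lambda=\binom{n-2}{v-2}q^{m_v-1}\leq C/\eta$. The Poincar\'e inequality gives
\[
\Var\,\Phi\leq C\sum_S\tau(S)\,\E(\nabla_S\Phi)^2 .
\]
Let $Y_S$ count the $v$-cliques $K\supset S$ with $K\setminus S\subset g$. Then $|\nabla_e\Phi|\leq|Y_e-\lambda|$, and $|\nabla_S\Phi|\leq Y_S$ for $|S|\geq2$. The sum of $q^{|K\cup K'|}$ over ordered pairs of $v$-cliques that share at least three nodes is
\[
\Sigma\leq C\sum_{u=3}^vX_v^2/X_u\leq C\sigma^2 .
\]
By Lemma \ref{basic}(b), $\E Y_e\geq\lambda$, so $\E(Y_e-\lambda)^2\leq\E Y_e^2-\lambda^2$. Pairs of cliques that share only the ends of $e$ contribute at most $\lambda^2(1+C\eta)$ to $\E Y_e^2$. Consequently
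\[
\sum_e\mu\,\E(Y_e-\lambda)^2\leq Cn^2q\,\eta\lambda^2+C\Sigma\leq C\sigma^2,\qquad
\sum_{|S|\geq2}\tau(S)\,\E Y_S^2\leq C\eta\Sigma .
\]
Thus $\Var\,\Phi\leq C\sigma^2$. Expanding $\widehat q^{\,m_v}$ around $q$ now gives
\begin{equation}\label{resid}
T_v-\tbinom nv\bigl(\widehat q^{\,m_v}+\psi(\mu,s)\bigr)=\Phi-\E\,\Phi+O_p\Bigl(\frac{X_v}{n^2q}\Bigr)=O_p(\sigma),
\end{equation}
where we used $\sigma\leq(nq)^{3/2}\leq n^2q$.

Next we differentiate $\psi$. By \eqref{mecke}, a change $\dot\tau$ in the function $\tau$ changes $\Prob(K\subset g)$ at the rate
\[
\sum_{\emptyset\neq S\subset K}\dot\tau(S)\,\Prob(g\cap K=K\setminus S).
\]
When $s$ increases with $\mu$ fixed, the terms with $|S|=1$ vanish and all others are nonnegative. The term $S=K$ is at least $c\mu n^{2-v}e^{-m_v\mu}$. When $\mu$ increases with $s$ fixed, $\dot\tau=\tau/\mu$. By Lemma \ref{basic}(b), the terms with $|S|=1$ then sum to $m_vq^{m_v-1}(1-q)+O(\eta q^{m_v-1})$, and the others are $O(\eta q^{m_v-1})$. The leading term cancels the derivative of $q^{m_v}$. Hence
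\[
n^v\frac{\partial\psi}{\partial s}\geq cn^2\mu,\qquad n^v\Bigl|\frac{\partial\psi}{\partial\mu}\Bigr|\leq Cn^2 .
\]

Since $n^2|\widehat\mu-\mu|=O_p(n\sqrt q)=O_p(\sigma)$, the second bound shows that \eqref{resid} remains $O_p(\sigma)$ when $\mu$ is replaced by $\widehat\mu$. By the definition of $\widehat s$, it follows that $n^v|\psi(\widehat\mu,\widehat s)-\psi(\widehat\mu,s)|=O_p(\sigma)$. The first bound then gives $n^2\mu|\widehat s-s|=O_p(\sigma)$. Therefore $\widehat L-L=O_p(\sigma)$.
\end{proof}

\end{document}
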